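# A NEARLY BEST LINEAR INDEX FOR LOG-CONCAVE COMPONENTS OF A MIXTURE IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for the linear index $b^{\top}\xi$ that best classifies the components of a mixture with varying concentrations in $\mathbf R^d$. Suppose that the components have unknown log-concave densities, and fix their number and $\varepsilon>0$. We prove that an index and a classifier whose error is within $\varepsilon$ of the global minimum can be found with time and sample size polynomial in $d$, a condition number and a bound on the weights. The same holds for any fixed number of indices. For fixed $\varepsilon$, the method also gives a polynomial-time proper agnostic learner of half-spaces under every log-concave distribution. We further prove a Lindeberg-type theorem: for every isotropic log-concave law there are $O_\varepsilon(d)$ unit vectors such that the projection to every direction nearly orthogonal to them is $\varepsilon$-close to normal. The degrees of the polynomials depend on $\varepsilon$ and are not estimated.

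2020 *Mathematics Subject Classification.* Primary 62H30; Secondary 52A23, 68Q32.

*Key words and phrases.* Linear index, projection pursuit, log-concave density, varying concentrations, cumulant tensor.

## 1. INTRODUCTION

Individuals with many characteristics are often classified by a single linear combination of these characteristics. To do this well, one has to find the right combination.

We observe independent vectors $\xi_1,\dots,\xi_N\in\mathbf R^d$, where $\xi_j$ has the density
$$\sum_{k=1}^M w_j^k h_k(x).$$
The concentrations $w_j^k$ are known and the densities $h_k$ are not. A labelled sample is the special case $w_j^k\in\{0,1\}$.

Sugakova [1] proposed to estimate the Bayes error of the index $b^{\top}\xi$ for every unit vector $b$ and to take the minimizer. She studied the consistency of this procedure for fixed $d$. The criterion is not convex, and a search through a net of the sphere takes time exponential in $d$. This difficulty is common to projection pursuit methods [2].

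The guarantees known to us need Gaussian or product structure. For two normal classes, Anderson and Bahadur [3] described the optimal half-spaces, and the direction maximizing the Kullback–Leibler or Chernoff distance is found in [4]. Non-Gaussian component analysis [5] assumes that the law has an independent Gaussian factor.

With no assumption on the law, it is NP-hard even to approximate the error of the best half-space [6]. If the law of the characteristics is log-concave, polynomial regression matches that error up to a fixed $\varepsilon$ in polynomial time [7], but it does not produce an index. An algorithm that outputs a half-space was given in [8] for the Gaussian law.

We show that log-concavity suffices. For fixed accuracy and a fixed number of log-concave components, the problem of [1] can be solved globally in time polynomial in the dimension, the sample size and a condition number (Theorem 3.1). If only the whole population is log-concave, an analogous result holds for rules with a bounded number of thresholds (Theorem 3.2). For fixed accuracy, this extends the polynomial-time guarantee of [8] to all log-concave laws.

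The geometric reason is that a log-concave law has very few non-Gaussian directions. Klartag's central limit theorem [9] says that they form a set of small measure. For unconditional convex bodies he also showed that they must correlate with a coordinate axis [10]. Theorem 3.3 gives a qualitative statement of the second kind without any symmetry, with $O(d)$ vectors in place of the axes.

Several ideas in the proofs come from earlier work. Functions whose gradients have small nets appear in [11]. Random contractions of tensors are used in [12], and nets are used to compute operator norms in [13]. Lagrange multipliers are used to solve a few quadratic equations in [14].

No originality is claimed for the dimension-free moment bounds in Lemmas 3.1 and 3.2. The first contains the thin-shell theorem of [15]. We recall its method from 2026 preprints of Y. Chen and B. Klartag and of B. Letwin, and the method of the second from a 2026 preprint of P. Bizeul, B. Klartag and J. Lehec. These attributions are from memory, so we prove both lemmas in full.

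## 2. SETTING OF THE PROBLEM

Let $\eta_k$ be a random vector with density $h_k$ and law $H_k$. A new individual belongs to class $k$ with known probability $p_k>0$. A system of $r$ indices is a $d\times r$ matrix $B$ of rank $r$; the case considered in [1] is $r=1$. A rule $g\colon\mathbf R^r\to\{1,\dots,M\}$ has the probability of error
$$L(B,g)=\sum_k p_k\,\mathsf P\{g(B^{\top}\eta_k)\ne k\}.$$
If $u_k(B,\cdot)$ is the density of $B^{\top}\eta_k$, then
$$L^*(B)=\min_g L(B,g)=1-\int\max_k p_ku_k(B,x)\,dx .$$
Our target is $L_r^*=\inf_B L^*(B)$.

As in [1], we use weights $a_j^k$ with $N^{-1}\sum_j a_j^kw_j^l=\chi\{k=l\}$. They exist when the Gram matrix of the concentrations is nonsingular. The signed measure
$$\hat H_k=\frac1N\sum_{j=1}^N a_j^k\,\delta_{\xi_j}$$
has total mass one and expectation $H_k$. If $|a_j^k|\le\tilde a$, then symmetrization and the standard entropy bound give
$$\mathsf E\sup_{A\in\mathcal A}|\hat H_k(A)-H_k(A)|\le C\tilde a\sqrt{V/N}\tag{1}$$
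for a class $\mathcal A$ of Vapnik–Chervonenkis dimension $V$.

A random vector is *isotropic* if it has mean zero and identity covariance. Linear images of log-concave laws are log-concave.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. A tensor $T$ of order $m\ge2$ can be arranged as a matrix by using one or two of its indices for the rows and the remaining indices (at least one) for the columns. Let $\|T\|_*$ be the largest operator norm of these matrices. Then $\|T\|_*\le|T|$. Symmetrization does not increase $\|T\|_*$, and neither does applying linear contractions to the arguments of $T$. We write $T(v)$ for the tensor obtained by inserting $v$ as the first argument.

For a log-concave vector $X$ and a function $f$ with $\mathsf Ef(X)^2<\infty$, put
$$\Lambda(z)=\log\mathsf Ee^{\langle z,X\rangle},\qquad F(z)=\frac{\mathsf Ef(X)e^{\langle z,X\rangle}}{\mathsf Ee^{\langle z,X\rangle}}\tag{2}$$
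for small $z$. The tensors $K^{(m)}=\nabla^m\Lambda(0)$ are the cumulants of $X$. The tensors $F^{(m)}=\nabla^mF(0)$ are the mixed cumulants of $f(X)$ and $X$.

Time is counted in arithmetic operations on real numbers. Algorithms may draw normal random variables, and a spectral decomposition has polynomial cost. We assume $d\ge2$. The letter $C$ denotes constants that depend only on the parameters declared fixed, and never on the dimension.

## 3. MAIN RESULTS

Let $\Sigma_k$ be the covariance matrix of $h_k$, and let $\Sigma$ be that of $\bar h=M^{-1}\sum_kh_k$. We use the following conditions.

(i) $|a_j^k|\le\tilde a$ for all $j$ and $k$.

(ii) The densities $h_1,\dots,h_M$ are log-concave.

(iii) $\Sigma\preceq\kappa\Sigma_k$ for all $k$, where $\kappa\ge2$ is known.

**Theorem 3.1.** *Fix $M$, $r$ and $\varepsilon>0$. There are a constant $C$ and a randomized algorithm with the following property. If conditions (i)–(iii) hold and $N\ge\tilde a^2(d\kappa)^C$, then in time $N(d\kappa)^C$ the algorithm returns $\hat B$ and $\hat g$ such that*
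$$L(\hat B,\hat g)\le L_r^*+\varepsilon$$
*with probability at least $1-\varepsilon$.*

In the next theorem the individual components are arbitrary. Let $\mathcal G_\ell$ be the set of rules on $\mathbf R$ that change their value at most $\ell$ times.

**Theorem 3.2.** *Fix $M$, $\ell$ and $\varepsilon>0$. There are a constant $C$ and a randomized algorithm with the following property. If condition (i) holds, the density $h=\sum_kp_kh_k$ is log-concave, and $N\ge\tilde a^2d^C/\min_kp_k$, then in time $(Nd)^C$ the algorithm returns $\hat b\in\mathbf R^d$ and $\hat g\in\mathcal G_\ell$ such that*
$$L(\hat b,\hat g)\le\inf_{b,\ g\in\mathcal G_\ell}L(b,g)+\varepsilon$$
*with probability at least $1-\varepsilon$.*

**Corollary 3.1.** *Fix $\varepsilon>0$. Let $X$ have an unknown log-concave density on $\mathbf R^d$, and let a binary label have an arbitrary conditional law given $X$. From $d^C$ independent labelled observations one can find, in time polynomial in $d$ and with probability at least $1-\varepsilon$, a half-space whose error is within $\varepsilon$ of that of the best half-space. The empty set and $\mathbf R^d$ count as half-spaces.*

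**Theorem 3.3.** *Fix $r$ and $\varepsilon>0$. There are $C$ and $\delta>0$ such that every isotropic log-concave vector $X$ in $\mathbf R^d$ admits at most $Cd$ unit vectors $v_i$ with the following property. If $B$ has $r$ orthonormal columns and*
$$|B^{\top}v_i|\le\delta\quad\text{for all }i,$$
*then the law of $B^{\top}X$ is within $\varepsilon$ of the standard normal law in total variation.*

The order $d$ cannot be improved for $r=1$ and small $\varepsilon$. For the uniform law on a cube all $d$ coordinate directions are non-Gaussian, and a unit vector has at most $\delta^{-2}$ coordinates exceeding $\delta$ in absolute value.

The proofs need seven lemmas. The first three concern moments.

**Lemma 3.1.** *If $X$ is isotropic and log-concave and $S$ is a symmetric matrix, then $\operatorname{Var}(X^{\top}SX)\le16|S|^2$. In particular, $|K^{(3)}(v)|\le4|v|$.*

*Proof of Lemma 3.1.* Split $S$ into its positive and negative parts. It then suffices to prove that
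$$\operatorname{Var}|Z|^2\le8|S|^2\tag{3}$$
for a centred log-concave vector $Z$ with covariance $S$. By smoothing, truncating and recentring, we may assume that $Z$ has the density $e^{-V}$ on an open ball, where $V$ is smooth and convex near the closed ball.

We use three published results.

(a) There is a smooth convex function $\psi$ on $\mathbf R^d$ such that $e^{-\psi}$ is a probability density, $\nabla\psi$ is a diffeomorphism onto the ball that carries this density to the law of $Z$, and the Hessian $G=\nabla^2\psi$ is bounded [16].

(b) Under the density $e^{-\psi}$, one has $\operatorname{Var}u\le\mathsf E\langle G^{-1}\nabla u,\nabla u\rangle$ for bounded smooth $u$ [17].

(c) If $f$ is smooth and $\mathsf E\nabla f(Z)=0$, then $\operatorname{Var}f(Z)\le\sum_i\|\partial_if\|_{-1}^2$. Here $\|v\|_{-1}$ is the supremum of $\mathsf Ev(Z)u(Z)$ over smooth $u$ with $\mathsf E|\nabla u(Z)|^2\le1$ [18].

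Realize $Z$ as $\nabla\psi$. Integration by parts gives $\mathsf E\,Zu(Z)=\mathsf E\,G\nabla u(Z)$. Hence $\mathsf EG=S$, and (c) yields
$$\operatorname{Var}|Z|^2\le4\,\mathsf E|G|^2.\tag{4}$$

By a change of variables, $\log\det G=V(\nabla\psi)-\psi$. Differentiating this identity once shows that
$$\mathcal Du:=e^{\psi}\operatorname{div}(e^{-\psi}G^{-1}\nabla u)=\operatorname{tr}(G^{-1}\nabla^2u)-\langle\nabla V(\nabla\psi),\nabla u\rangle .$$
Differentiating it twice gives
$$\mathcal DG=-G+G\,\nabla^2V(\nabla\psi)\,G+Q,\qquad Q_{kl}=\operatorname{tr}(G^{-1}\partial_kG\,G^{-1}\partial_lG).$$

Put $U=\sum_{k,l}\langle G^{-1}\nabla G_{kl},\nabla G_{kl}\rangle$. At a given point take an orthonormal eigenbasis of $G$, with eigenvalues $\lambda_i$. The third derivatives $\psi_{ijk}$ are symmetric, so
$$\operatorname{tr}(GQ)=\sum_{i,j,k}\frac{\psi_{ijk}^2}{\lambda_i\lambda_j\lambda_k}\,\lambda_k^2\ \ge\ \sum_{i,j,k}\frac{\psi_{ijk}^2}{\lambda_i\lambda_j\lambda_k}\,\lambda_j\lambda_k=U .$$
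Since $V$ is convex, it follows that
$$\tfrac12\mathcal D|G|^2=\operatorname{tr}(G\,\mathcal DG)+U\ge2U-|G|^2.\tag{5}$$

We integrate (5) with a cutoff. The function $\mathcal D\psi$ is bounded. Integrate it by parts against $\zeta_1(\psi/R)$, where $\zeta_1$ is smooth, bounded and nonincreasing, vanishes on $[3,\infty)$, and has derivative $-1$ on $[1,2]$. This gives
$$\mathsf E\big[\langle G^{-1}\nabla\psi,\nabla\psi\rangle;\ R\le\psi\le2R\big]=O(R).$$
Now let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Then $\mathsf E|\mathcal D(\zeta(\psi/R))|=O(1/R)$. Multiply (5) by $\zeta(\psi/R)$, integrate, and let $R\to\infty$. Since $\mathcal D$ is symmetric and $G$ is bounded, we get $2\,\mathsf EU\le\mathsf E|G|^2$.

By (b), $\mathsf E|G|^2-|S|^2\le\mathsf EU$. Thus $\mathsf E|G|^2\le2|S|^2$, and (3) follows from (4). The last assertion of the lemma holds because $\langle K^{(3)}(v),S\rangle=\operatorname{Cov}(\langle v,X\rangle,X^{\top}SX)$. $\square$

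**Lemma 3.2.** *There are constants $C_m$ depending only on $m$ such that, for every isotropic log-concave $X$ and every square integrable $f$,*
$$|F^{(m)}|^2\le C_m\operatorname{Var}f(X)\quad(m\ge1),\qquad \|K^{(m)}\|_*\le C_m\quad(m\ge2).$$

*Proof of Lemma 3.2.* For the first bound we may assume, by approximation, that $X$ and $f$ are bounded. We use Eldan's stochastic localization [19]. This is a process of log-concave densities $\rho_t$, started at the density of $X$, that satisfies
$$d\rho_t(x)=\rho_t(x)\langle x-\mu_t,d\beta_t\rangle,\qquad d\beta_t=A_t^{-1/2}dW_t .$$
Here $\mu_t$ and $A_t$ are the mean and covariance of $\rho_t$, and $W$ is a standard Wiener process. Define (2) with respect to $\rho_t$ and omit the subscript $t$. Itô's formula gives
$$dA=K^{(3)}(d\beta)-A\,dt,\qquad dF(z)=\langle\nabla F(z),d\beta\rangle-\langle\nabla F(z),A^{-1}(\nabla\Lambda(z)-\mu)\rangle\,dt .$$
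The matrix $A$ is bounded and $\log\det A$ has bounded Itô coefficients, so the process does not degenerate in finite time. Differentiating at $z=0$, we obtain
$$dF^{(m)}=F^{(m+1)}(d\beta)-D_m\,dt,\qquad D_m=\sum_{j=1}^m\binom m{j-1}\operatorname{Sym}\big(F^{(j)}\cdot K^{(m-j+2)}\big).\tag{6}$$
The dot contracts one index of each factor by means of $A^{-1}$.

Put
$$P=(A^{-1})^{\otimes m},\qquad \mathcal E_m(t)=\langle F^{(m)},PF^{(m)}\rangle,\qquad I_m=\int_0^\infty\mathsf E\,\mathcal E_m(t)\,dt .$$
By log-concavity, $\mathcal E_m$ is bounded in terms of $d$, $m$ and $\sup|f|$. Hence the stochastic integrals below are martingales. The quadratic variation of the martingale $\int f\rho_t$ is $\int\mathcal E_1\,dt$, so $I_1\le\operatorname{Var}f(X)$.

We prove by induction on $m$, for all initial laws at once, that
$$\mathcal E_m(0)+I_{m+1}\le C_m\operatorname{Var}f(X).\tag{7}$$

To compute the drift of $\mathcal E_m$ at a given time, choose coordinates in which $A=I$ at that time. Put $T_i=K^{(3)}(e_i)$. Lemma 3.1 gives $\sum_iT_i^2\preceq16I$. Let $T_i^{(l)}$ denote $T_i$ acting on the $l$th tensor factor, and put $S_i=\sum_lT_i^{(l)}$. Then $\sum_iS_i^2\preceq16m^2I$ and
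$$dP=-\sum_iS_i\,dW_i+\Big(mI+\frac12\sum_{i,l}(T_i^{(l)})^2+\frac12\sum_iS_i^2\Big)dt .$$
The drift of $P$ is nonnegative. Therefore the drift of $\mathcal E_m$ is at least
$$\mathcal E_{m+1}-2\sum_i\langle F^{(m+1)}(e_i),S_iF^{(m)}\rangle-2\langle F^{(m)},D_m\rangle\ \ge\ \tfrac12\mathcal E_{m+1}-(32m^2+1)\mathcal E_m-|D_m|^2 .$$

Suppose for the moment that
$$|D_m|^2\le C(\mathcal E_1+\dots+\mathcal E_m).\tag{8}$$
Integration up to time $t$ then gives
$$\mathcal E_m(0)+\frac12\int_0^t\mathsf E\,\mathcal E_{m+1}(s)\,ds\le\mathsf E\,\mathcal E_m(t)+C(I_1+\dots+I_m).$$
By induction, $I_1,\dots,I_m\le C\operatorname{Var}f(X)$. In particular, $\mathsf E\,\mathcal E_m(t)\to0$ along some sequence $t\to\infty$, and (7) follows.

It remains to check (8). For $f(x)=\langle v,x\rangle$ we have $F^{(j)}=K^{(j+1)}(v)$. Thus the induction hypothesis, applied to the standardized density $\rho_t$, bounds the operators $v\mapsto K^{(j)}(v)$ for $2\le j\le m$. This handles the terms of (6) with $j\ge2$.

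If $f$ is linear, the term with $j=1$ equals $F^{(m)}$, so (8) and (7) hold for linear $f$. This in turn bounds the operator $v\mapsto K^{(m+1)}(v)$ for every isotropic log-concave law. Hence (8) holds for every $f$, and the first bound is proved.

We have also bounded the arrangements of $K^{(m)}$ with one row index. For two row indices take $f(x)=x^{\top}Sx$ with $S$ symmetric. Then
$$F(z)=\langle S,\nabla^2\Lambda(z)\rangle+\nabla\Lambda(z)^{\top}S\,\nabla\Lambda(z).$$
Differentiate $m\ge1$ times at zero. The left side has norm at most $C|S|$, by the first bound and Lemma 3.1. Since $\nabla\Lambda(0)=0$, the last term gives a sum of images of $S$ under tensor products of two of the bounded operators $v\mapsto K^{(j)}(v)$. Therefore the contraction of $K^{(m+2)}$ with $S$ has norm at most $C|S|$. $\square$

An isotropic log-concave density on $\mathbf R^r$ is at most $Ae^{-|x|/A}$, where $A$ depends only on $r$ [20]. The same is true, with another $A$, when the mean is bounded and the covariance is bounded above and below.

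**Lemma 3.3.** *Fix $r$, $A$ and $\varepsilon>0$. There are $q$ and $\theta>0$ with the following property. Let $0\le u,v\le Ae^{-|x|/A}$ on $\mathbf R^r$, and let the moments of $u$ and $v$ of orders $0,\dots,q$ differ by at most $\theta$. Then their distribution functions differ by at most $\varepsilon$. If $u$ and $v$ are log-concave probability densities, then also $\int|u-v|\le\varepsilon$.*

*Proof of Lemma 3.3.* Otherwise there are counterexamples $u_n,v_n$ with $q=n$ and $\theta=1/n$. Along a subsequence, both sequences of measures converge weakly. The limits have densities under the same exponential envelope and have equal moments, so they coincide. The distribution functions converge uniformly because the limit is continuous. Log-concave densities that converge weakly to a density also converge in $L^1$ [21]. In both cases we get a contradiction. $\square$

Moments and cumulants are polynomials in each other, so for probability densities the lemma may also be applied with cumulants.

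The next lemma counts the directions in which a cumulant is large.

**Lemma 3.4.** *Let $T$ be a symmetric tensor of order $m\ge3$ on $\mathbf R^d$ with $\|T\|_*\le1$, and let $0<\theta\le1$. Let $b_1,\dots,b_n$ be unit vectors such that*
$$|T(b_i,\dots,b_i)|\ge\theta,\qquad|\langle b_i,b_j\rangle|\le\theta^2/2\quad(i\ne j).$$
*Then $n\le2d/\theta^4$.*

*Proof of Lemma 3.4.* Regard $T$ as a linear map $\mathcal T\colon(\mathbf R^d)^{\otimes(m-1)}\to\mathbf R^d$ of norm at most one. The symmetric matrix $T(b_i,\dots,b_i,\cdot,\cdot)$ has a unit eigenvector $u_i$ whose eigenvalue satisfies $|\lambda_i|\ge\theta$. Thus
$$\lambda_i\,u_i\otimes u_i=(\mathcal T\otimes I)\big(b_i^{\otimes(m-2)}\otimes u_i\otimes u_i\big).\tag{9}$$

Let $\Gamma$ be the Gram matrix of the tensors $u_i\otimes u_i$. Its entries $\langle u_i,u_j\rangle^2$ are nonnegative. The Gram matrix $\Gamma'$ of the tensors $b_i^{\otimes(m-2)}\otimes u_i\otimes u_i$ has unit diagonal, and $|\Gamma'_{ij}|\le\theta^2\Gamma_{ij}/2$ for $i\ne j$. A linear map of norm at most one does not increase the norm of a Gram matrix. So (9) gives
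$$\theta^2\|\Gamma\|\le\|\Gamma'\|\le1+\tfrac12\theta^2\|\Gamma\|,$$
that is, $\|\Gamma\|\le2/\theta^2$.

Now put $y_i=\mathcal T(b_i^{\otimes(m-3)}\otimes u_i\otimes u_i)$. The Gram matrix of the arguments is dominated entrywise, in absolute value, by $\Gamma$. Hence the Gram matrix of the $y_i$ has norm at most $2/\theta^2$. Its rank is at most $d$. Its trace is at least $n\theta^2$, since $\langle y_i,b_i\rangle=\lambda_i$. Therefore $n\theta^2\le2d/\theta^2$. $\square$

The remaining three lemmas form the algorithm. Although a net of the sphere has exponential size, the gradients of our forms have a net of polynomial size.

**Lemma 3.5.** *Fix $m\ge3$ and $0<\delta<1$. Let $T$ be a symmetric tensor of order $m$ on $\mathbf R^n$, $n\ge2$, with $\|T\|_*\le1$. In time $n^C$ one can construct a set that, with probability at least $1-\delta$, contains a point within $4\delta$ of each vector $T(\cdot,x,\dots,x)$, $|x|\le1$.*

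*Proof of Lemma 3.5.* Let $T[x]$ be $T(x)$ arranged as an $n\times n^{m-2}$ matrix. The vectors in question belong to the set
$$Y=\{T(\cdot,u,v):\ u\in\mathbf R^n,\ v\in(\mathbf R^n)^{\otimes(m-2)},\ |u|\le1,\ |v|\le1\}.$$
This set lies in the unit ball, and its support function is $\|T[x]\|$. A maximizer $y(x)$ of $\langle x,\cdot\rangle$ over $Y$ is obtained from the leading singular vectors of $T[x]$.

The assumption on $T$ gives
$$\sum_iT[e_i]T[e_i]^{\top}\preceq I,\qquad\sum_iT[e_i]^{\top}T[e_i]\preceq I .$$
For a standard normal vector $Z$, the bound for Gaussian matrix series [22, Theorem 4.1.1] therefore yields
$$\mathsf E\|T[Z]\|\le w:=\sqrt{2\log(n+n^{m-2})}.$$
So the symmetric set $D=\{z:\|T[z]\|\le2w\}$ has Gaussian measure at least $1/2$.

Fix a unit vector $x$ and put $t=4w/\delta$. By the symmetry of $D$,
$$\mathsf P\{Z\in tx+D\}\ge\tfrac12e^{-t^2/2}\ge n^{-C}.$$
On this event,
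$$t\langle y(Z),x\rangle\ge\|T[Z]\|-2w\ge t\|T[x]\|-4w,$$
so that $\langle y(Z),x\rangle\ge\|T[x]\|-\delta$.

Draw $n^{C'}$ independent copies $Z_i$, with $C'$ large. The sphere has a $\delta$-net of at most $(3/\delta)^n$ points. With probability at least $1-\delta$, for every point $x$ of this net the above event occurs for some $Z_i$. Then
$$\max_i\langle y(Z_i),x\rangle\ge\|T[x]\|-3\delta\quad\text{for all unit }x .$$
This means that $Y$ lies within $3\delta$ of the convex hull of the $y(Z_i)$.

By Maurey's sampling argument, each point of this hull is within $\delta$ of an average of $\lceil\delta^{-2}\rceil$ of the $y(Z_i)$, with repetitions allowed. We output all such averages. $\square$

Gradients of quadratic forms have no small nets. We remove these forms one at a time.

**Lemma 3.6.** *Fix an integer $J\ge0$ and numbers $R\ge1$ and $0<\varepsilon<1$. There are $\delta>0$ and an algorithm with the following property. Its input consists of symmetric $n\times n$ matrices $A_1,\dots,A_J$ of norm at most one and a finite nonempty set $\mathcal Y\subset\mathbf R^n$. In time $(n+\#\mathcal Y)^C$ it outputs a list of unit vectors. Let $\phi(t,x)$ be any $C^1$ function such that*
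$$|\nabla\phi(t,x)|\le R,\qquad\operatorname{dist}(\nabla_x\phi(t,x),\mathcal Y)\le\delta\qquad(t\in\mathbf R^J,\ |x|\le1).$$
*Then the list contains a point at which*
$$\Phi(x)=\phi(x^{\top}A_1x,\dots,x^{\top}A_Jx,\,x)$$
*is within $\varepsilon$ of its maximum over the unit sphere.*

*Proof of Lemma 3.6.* We use induction on $J$; the argument below makes no recursive call when $J=0$. The function $\Phi$ is $(2J+1)R$-Lipschitz on the unit ball. Put $n_0=\lceil\log_2\#\mathcal Y\rceil+1$. If $n\le n_0$, we output a net of the sphere, which has at most $C^{n_0}$ points. Assume from now on that $n>n_0$.

*Step 1: a perturbation.* Put $\gamma=\varepsilon/8$. In a fixed subspace of dimension $n_0$, consider the ball of radius $\gamma$ about the origin. The balls of radius $\gamma/2$ about the points of $-\mathcal Y$ cover at most half of its volume. By searching a $\gamma/4$-net of it, we find a vector $e$ such that
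$$|e|\le\gamma,\qquad|y+e|\ge\gamma/4\quad\text{for all }y\in\mathcal Y .$$
Let $x^*$ maximize $\Phi(x)+\langle e,x\rangle$ on the sphere. Then $\Phi(x^*)\ge\max\Phi-2\gamma$.

*Step 2: the multipliers.* The Lagrange condition at $x^*$ has the form
$$\Big(\alpha_0^*I+\sum_{i=1}^J\alpha_i^*A_i\Big)x^*=\nabla_x\phi+e,$$
where the $\alpha_i^*$ are bounded in terms of $J$ and $R$. The algorithm runs through all $y\in\mathcal Y$ and all $\alpha$ in a bounded grid of mesh $\delta$. For one of these choices, the matrix $A=\alpha_0I+\sum_{i\ge1}\alpha_iA_i$ satisfies
$$|Ax^*-y-e|\le(J+2)\delta.\tag{10}$$
For small $\delta$, Step 1 and (10) imply
$$\sum_{i=0}^J|\alpha_i|\ge\gamma/8.\tag{11}$$
We analyse this choice. Choices for which an operation below is undefined are discarded.

*Step 3: the determined part of $x^*$.* Let $0<\tau\le\gamma/16$, and let $E$ be the spectral subspace of $A$ for the interval $[-\tau,\tau]$. Solve $Ax_0=P_{E^\perp}(y+e)$ in $E^\perp$, and replace $x_0$ by its projection onto the unit ball. By (10),
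$$|x_0-P_{E^\perp}x^*|\le(J+2)\delta/\tau .$$
If $E=\{0\}$, we output $x_0/|x_0|$. This suffices when $\delta/\tau$ is small.

*Step 4: removal of a form.* Let $E\ne\{0\}$. For every unit vector $z\in E$,
$$\Big|\alpha_0+\sum_{i\ge1}\alpha_i\,z^{\top}A_iz\Big|\le\tau.\tag{12}$$
Together with (11), this gives $\sum_{i\ge1}|\alpha_i|\ge\gamma/32$. In particular, $J\ge1$. Renumber so that $|\alpha_J|$ is the largest term of this sum, and put
$$t_J=-\frac1{\alpha_J}\Big(\alpha_0+\sum_{1\le i<J}\alpha_it_i\Big),\qquad\rho=\sqrt{1-|x_0|^2}.$$
For $z\in E$ define
$$\tilde\phi(t_1,\dots,t_{J-1},z)=\phi\Big(\big(x_0^{\top}A_ix_0+2\rho\langle A_ix_0,z\rangle+\rho^2t_i\big)_{i\le J},\ x_0+\rho z\Big).$$

The gradient of $\tilde\phi$ is bounded in terms of $J$ and $R$ only, and
$$\nabla_z\tilde\phi=\rho P_E\Big(\nabla_x\phi+2\sum_i\frac{\partial\phi}{\partial t_i}A_ix_0\Big).$$
Replace $\nabla_x\phi$ by the points of $\mathcal Y$ and the partial derivatives by the points of a grid. This gives a set of at most $C\,\#\mathcal Y$ points, independent of $\phi$, that approximates $\nabla_z\tilde\phi$ within $2\delta$.

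Apply the algorithm for $J-1$ forms in the space $E$, with accuracy $\varepsilon/4$. For each returned $z$, output the unit vector $x_0+\rho z$.

By (12), substituting $t_i=z^{\top}A_iz$, $i<J$, in $\tilde\phi$ gives $\Phi(x_0+\rho z)$ up to an error of $32JR\tau/\gamma$. By Step 3, some point $x_0+\rho z$ with unit $z\in E$ is within $C_0\sqrt{\delta/\tau}$ of $x^*$, where $C_0$ depends only on $J$. So one of the outputs has value at least
$$\max\Phi-2\gamma-\frac\varepsilon4-\frac{64JR\tau}\gamma-(2J+1)RC_0\sqrt{\delta/\tau}.$$
Choose first $\tau$ and then $\delta$ small enough, with $2\delta$ admissible for the recursive call. The recursion has depth at most $J$ and polynomial branching, which gives the time bound. $\square$

**Lemma 3.7.** *Fix $J$, $q$, $R$ and $\theta>0$. Let $f_i(x)=T_i(x,\dots,x)$, $i\le J$, be given forms on $\mathbf R^n$, $n\ge2$, of degrees between $1$ and $q$. Assume that $\|T_i\|_*\le R$ for the nonlinear forms and $|T_i|\le D$ for the linear ones, where $D\ge1$. In time $(nD)^C$ one can construct a list in the ball of radius $2$ that has the following property with probability at least $1-\theta$. For every $|x|\le1$ the list contains a point $x'$ with*
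$$\max_i|f_i(x')-f_i(x)|\le\theta .$$

*Proof of Lemma 3.7.* Suppose first that $D\le R$. We may symmetrize the tensors and scale them so that $R=1$. After adding a coordinate on which the forms do not depend, we may assume that $|x|=1$. Consider
$$\Phi(x')=-\Big(\theta^2/4+\sum_i(f_i(x')-f_i(x))^2\Big)^{1/2}.$$
Write it as in Lemma 3.6, with the quadratic forms entering through $t$. The gradient in the remaining variable is a combination, with coefficients in $[-1,1]$, of the gradients of the other forms. Linear forms have constant gradients, and Lemma 3.5 applies to the forms of degree at least three.

Taking the coefficients from a grid, we get a set $\mathcal Y$ of size $n^C$ that does not depend on $x$. Apply Lemma 3.6 with accuracy $\theta/2$. Since $\max\Phi=-\theta/2$, the list contains a point $x'$ with $\Phi(x')\ge-\theta$, as required.

For general $D$, let $E$ be the span of the coefficient vectors of the linear forms. Replace these forms by orthonormal coordinates on $E$, and use the first part with a smaller accuracy $\theta'$. Then $|P_E(x-x')|\le\sqrt J\theta'$. Add to each point of the list all points of a $\theta/D$-net of the ball of radius $\sqrt J\theta'$ in $E$. One of these corrections makes the linear forms accurate within $\theta$, and it changes the other forms by at most $C\theta'$. $\square$

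*Proof of Theorem 3.1.* It suffices to get an excess error and a failure probability of at most an absolute multiple of $\varepsilon$.

By Lemma 3.3, there are $q$ and $0<\theta\le\varepsilon$ with the following property. Suppose that a log-concave law on $\mathbf R^r$ has covariance between $I/2$ and $2I$, and that the cumulants of another log-concave law differ from its cumulants by at most $3\theta$ up to order $q$. Then the two laws are within $\varepsilon$ in total variation. No bound on the means is needed, since both laws can be shifted together.

*Estimation.* The cumulants of $\hat H_k$, defined as the usual polynomials in its moments, transform under affine maps in the same way as those of $H_k$. Take coordinates in which $\bar h$ is isotropic. By (ii), each moment of each $h_k$ of order at most $2q$ is bounded by $C$. By (i), each moment of $\hat H_k$ of order at most $q$ has variance at most $C\tilde a^2/N$.

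Chebyshev's inequality shows that, with probability at least $1-\varepsilon$, all cumulant tensors of order at most $q$ are estimated with Euclidean error at most $(d\kappa)^{-C_1}$. The constant $C_1$ can be made as large as we wish by increasing the exponent in the bound for $N$. We work on this event.

The algorithm standardizes the data by the estimated mean and covariance of $\bar h$. In the new coordinates the errors obey a bound of the same form, the means of the $h_k$ have norm at most $C$, and
$$(2\kappa)^{-1}I\preceq\Sigma_k\preceq2MI,\qquad\tfrac12\Sigma_k\preceq\hat\Sigma_k\preceq2\Sigma_k .$$

*The list.* Take $B_0$ with orthonormal columns such that $L^*(B_0)\le L_r^*+\varepsilon$. The algorithm runs through a grid of $\kappa^C$ tuples $S=(S_1,\dots,S_M)$ of positive definite $r\times r$ matrices. For one of them,
$$\tfrac12S_k\preceq B_0^{\top}\Sigma_kB_0\preceq2S_k,\qquad k=1,\dots,M.$$
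Give the space of $d\times r$ matrices the Euclidean norm
$$|B|_S^2=\frac1{4Mr}\sum_k\operatorname{tr}\big(S_k^{-1}B^{\top}\hat\Sigma_kB\big).$$
Then $|B_0|_S\le1$, and the linear maps $B\mapsto\Sigma_k^{1/2}BS_k^{-1/2}e_i$, $i\le r$, have norm at most $C$.

A joint cumulant of order $m$ of the coordinates of $S_k^{-1/2}B^{\top}\eta_k$ is a form of degree $m$ in $B$. For $m\ge2$, its tensor is obtained by applying the above maps to the arguments of a cumulant tensor of the isotropic vector $\Sigma_k^{-1/2}(\eta_k-\mathsf E\eta_k)$. By Lemma 3.2, its norm $\|\cdot\|_*$ is at most $C$, independently of $d$ and $\kappa$. For $m=1$, the form has norm at most $\kappa^C$.

If $C_1$ is large, the estimated forms obey bounds of the same kind, and they differ from the true forms by at most $\theta$ when $|B|_S\le2$. Apply Lemma 3.7 to the estimated forms of degree at most $q$. With probability at least $1-\varepsilon$, the list contains a matrix $B'$ whose true cumulants are all within $3\theta$ of those for $B_0$.

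By the choice of $q$ and $\theta$, the laws of $B'^{\top}\eta_k$ and $B_0^{\top}\eta_k$ are within $\varepsilon$ in total variation for every $k$. Hence $B'$ has rank $r$ and
$$L^*(B')\le L_r^*+2\varepsilon.\tag{13}$$

*Selection.* Merge the lists for all $S$, discard matrices of deficient rank, and orthonormalize the columns of the others. This does not change $L^*(B)$. Take a cube in $\mathbf R^r$, of size depending only on $M$, $r$ and $\varepsilon$, outside which every $u_k(B,\cdot)$ has mass at most $\varepsilon$. Divide it into cubes of side $\sigma$, and regard its exterior as one more cell.

An isotropic log-concave density is unimodal on every line and has an exponential envelope. Therefore a shift by $y$ changes it by at most $C|y|$ in $L^1$. For $u_k(B,\cdot)$ the corresponding bound is $C\sqrt\kappa\,|y|$. So averaging over the small cubes changes $u_k(B,\cdot)$ by at most $C\sigma\sqrt\kappa$ in $L^1$.

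Take $\sigma$ to be a small multiple of $\kappa^{-1/2}$. Then there are at most $\kappa^C$ cells, and for every $B$ some rule that is constant on the cells has error at most $L^*(B)+2\varepsilon$.

Let $\hat B$ minimize, over the list, the histogram version of the criterion of [1]:
$$\hat L(B)=1-\sum_{\text{cells }Q}\max_kp_k\hat H_k\{x:B^{\top}x\in Q\}.$$
Let $\hat g$ choose the maximizing $k$ in each cell. The sets in this formula are intersections of $2r$ half-spaces or complements of such intersections. They belong to a class of Vapnik–Chervonenkis dimension at most $Cd$.

By (1), with probability at least $1-\varepsilon$, the estimated and true errors differ by at most $\varepsilon$ simultaneously for all $B$ and all rules constant on the cells. Together with (13), this gives $L(\hat B,\hat g)\le L_r^*+6\varepsilon$. All steps take time $N(d\kappa)^C$. Theorem 3.1 is proved. $\square$

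*Remark 3.1.* The construction of the list does not use the probabilities $p_k$, and its analysis does not use the optimality of $B_0$. For any given system of $r$ indices, the list contains with high probability a system that reproduces all $M$ projected laws within $\varepsilon$, up to a common affine change of variables. It therefore serves equally for any affine invariant criterion of projection pursuit that is uniformly continuous in total variation.

*Proof of Theorem 3.2.* Let $X$ have the density $h$, and put $f_k=p_kh_k/h\in[0,1]$. Then $\mathsf Ef_k(X)u(X)=p_k\int u\,dH_k$. So the cumulants $K^{(m)}$ of $X$ and the mixed cumulants $F_k^{(m)}$ of $f_k(X)$ and $X$ are polynomials in the moments of the measures $p_kH_k$.

Every observation has a density at most $h/\min_kp_k$. As in the previous proof, the tensors of order at most a fixed $q$ are estimated within $d^{-C_1}$ with high probability. After standardization by the estimated mean and covariance, $X$ is as close to isotropic as we wish.

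Lemma 3.2 bounds $\|K^{(m)}\|_*$ for $m\ge2$ and $|F_k^{(m)}|$ for $m\ge1$. Apply Lemma 3.7 to the estimates of the forms
$$K^{(m)}(b,\dots,b),\qquad F_k^{(m)}(b,\dots,b),\qquad1\le m\le q,\quad1\le k\le M .$$
For every unit vector $b$, the list contains a point $b'$ at which all the true forms are within a prescribed constant of their values at $b$.

By (2), the moments $p_k\mathsf E\langle b,\eta_k\rangle^m$ are fixed polynomials in these values and $p_k$. So the functions $p_ku_k(b,\cdot)$ and $p_ku_k(b',\cdot)$ have nearly equal moments up to order $q$. They are dominated by the densities of $\langle b,X\rangle$ and $\langle b',X\rangle$, and hence lie under a common exponential envelope.

By Lemma 3.3, we can make their distribution functions differ by at most $\varepsilon/(4\ell+4)$. Then
$$|L(b,g)-L(b',g)|\le\varepsilon/2\quad\text{for all }g\in\mathcal G_\ell .$$

Now minimize the estimated error over the list and over $\mathcal G_\ell$. For each $b'$ there are at most $CN^\ell$ distinct labellings of the sample. The decision regions form a class of Vapnik–Chervonenkis dimension at most $Cd$. By (1), this selection costs at most $\varepsilon/2$ with probability at least $1-\varepsilon/2$. The earlier failure probabilities can be made to sum to at most $\varepsilon/2$. $\square$

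For Corollary 3.1, take $M=2$ and $\ell=1$ in this proof, and replace $p_k\hat H_k$ by $N^{-1}\sum_j\delta_{\xi_j}$, where the sum runs over the observations with label $k$. All observations now have the density $h$, so the factor $1/\min_kp_k$ disappears. The algorithm does not need to know the $p_k$.

*Proof of Theorem 3.3.* Let $q$ be large and $\theta$ small. For each $m=3,\dots,q$, apply Lemma 3.4 to $T=K^{(m)}/C_m$, where $C_m$ is taken from Lemma 3.2, and choose a maximal family of unit vectors satisfying its hypotheses. Let the $v_i$ be the members of all these families. There are at most $2qd/\theta^4$ of them. Put $\delta=\theta^2/2$.

Suppose that $|B^{\top}v_i|\le\delta$ for all $i$, and let $b$ be a unit vector in the column space of $B$. Then $|\langle b,v_i\rangle|\le\delta$ for all $i$. By maximality,
$$|K^{(m)}(b,\dots,b)|<C_m\theta,\qquad3\le m\le q .$$
By polarization, all cumulants of $B^{\top}X$ of these orders are at most $C\theta$ in absolute value, where $C$ depends only on $q$. The vector $B^{\top}X$ is isotropic and log-concave. Lemma 3.3, applied to it and to the standard normal law, completes the proof. $\square$

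## 4. CONCLUDING REMARKS

For log-concave components and fixed accuracy, the search over all directions in [1] can be replaced by a search over a list whose length is polynomial in $d$ and $\kappa$. No parametric model, independence or symmetry is needed.

The algorithms establish polynomial complexity and are not meant for practical use. Their exponents are large, and we have not estimated them, since Lemma 3.3 is proved by compactness. Some dependence of the exponent on $\varepsilon$ is to be expected. In the setting of Corollary 3.1, statistical query algorithms have complexity $d^{\Omega(1/\varepsilon^2)}$ even for the Gaussian law [23].

We do not know the best exponent in Theorem 3.1, or whether condition (iii) can be removed.
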